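# Beyond Gaussian Calibration: Exact Order Barriers for Flow Matching Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The schedule of a flow matching model can be tuned to cancel the error of its numerical sampler. For Gaussian targets, Levy and Elad showed that a correction of size $1/S$ to the CondOT schedule makes $S$ midpoint steps exact. We determine what such tuning can achieve for Gaussian mixtures. Over uniformly Lipschitz schedules, the optimal Wasserstein convergence order of the midpoint sampler is exactly **three** when the signal-to-noise ratio is monotone, and exactly **five** without this restriction. Both orders are attained by corrections to CondOT of size $1/S$ that do not depend on the target. The lower bounds match up to logarithms. They hold for one explicit, strongly log-concave mixture, even when the schedule and grid are optimized for that mixture at every budget. We also prove that every explicit Runge–Kutta sampler with a fixed number of stages has a finite order barrier, even when its bounded coefficients are tuned at every step.

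## 1 Introduction

A flow matching sampler (Lipman et al., 2023) integrates a velocity field whose form depends on a signal schedule and a noise schedule. Changing these schedules requires no retraining, so they are a natural place to compensate for numerical error. Bespoke solvers do this by optimizing the schedule of the midpoint method for a given model and budget (Shaul et al., 2024). How much accuracy can this optimization provide?

Levy and Elad (2026) answered the question for Gaussian targets. Under the conditional optimal transport (CondOT) schedule, the midpoint sampler has order three instead of two, and a small correction removes its error entirely. They list Gaussian mixtures and other solvers as open directions. Their result leaves open the possibility that a fixed solver, with enough schedule parameters, converges faster than every power of the budget on any smooth target.

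We first show that schedules do raise the order beyond the Gaussian case. A correction that oscillates on the scale of the grid gives order three for every Gaussian mixture with a common covariance and bounded centers. Allowing the noise level to move backward gives order five.

We then show that three and five are optimal. Classical order conditions do not suffice for this. The schedule may depend on the target, errors made at different times may cancel, and an inaccurate map may still produce the correct distribution. We handle these difficulties by constructing a target for which certain derivatives of the log density error are sums of nonnegative contributions from the individual steps.

Finally, we extend this argument to every explicit Runge–Kutta method. With Lipschitz schedules, such a sampler needs a number of steps that is polynomial in the inverse accuracy, already for targets arbitrarily close to a standard Gaussian.

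## 2 Problem Setup and Exact Density Error

**Probability path.** The target is $p_{\rm data}=\nu*\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $\nu$ has compact support in $\mathbb R^d$. Let $z\sim p_{\rm data}$ have mixture center $M\sim\nu$, and let $\epsilon\sim p_{\rm init}=\mathcal N(0,I)$ be independent. Set $X_t=\alpha_tz+\beta_t\epsilon$. As in Levy and Elad (2026), the schedules are $C^1$ functions with
$$\alpha_0=\beta_1=0,\qquad \alpha_1=\beta_0=1,\qquad \alpha_t^2+\beta_t^2>0.$$
With $C_t=\beta_t^2I+\alpha_t^2\Sigma$ and $m_t(x)=\mathbb E[M\mid X_t=x]$, Gaussian regression gives the exact field
$$u_t(x)=\mathbb E[\dot X_t\mid X_t=x]=\dot\alpha_tm_t(x)+\tfrac12\dot C_tC_t^{-1}\big(x-\alpha_tm_t(x)\big).\tag{1}$$

**Samplers.** On a grid $0=t_0<\dots<t_S=1$ with steps $h_n$, the midpoint update is
$$Y^+=Y+h_nu_{t_n+h_n/2}\big(Y+\tfrac{h_n}2u_{t_n}(Y)\big).$$
More generally, an explicit $s$-stage Runge–Kutta update is
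$$Y_i=Y+h_n\sum_{j<i}a_{ij}u_{t_{n,j}}(Y_j),\qquad Y^+=Y+h_n\sum_{j=1}^sb_ju_{t_{n,j}}(Y_j).\tag{2}$$
Let $\Phi$ be the composition of the $S$ updates and $p_S$ the law of $\Phi(\epsilon)$. The sampling error is
$$E_S=W_2(p_S,p_{\rm data}).$$
Levy and Elad report $E_S^2$, so their exponents are twice ours.

**Designs.** A design consists of the two schedules and the grid. It may depend on $S$ and on the target. We call it

- *$L$-regular* if $|\dot\alpha|,|\dot\beta|\le L$, $\alpha^2+\beta^2\ge1/L$, and $\max_nh_n\le L/S$;
- *monotone* if $\alpha,\beta\ge0$ and $\dot\alpha\beta-\alpha\dot\beta\ge0$;
- *$L$-smooth* if $\dot\alpha$ and $\dot\beta$ are $L$-Lipschitz.

For the sampler (2), $L$-regularity also requires $|a_{ij}|,|b_j|\le L$. These coefficients and the times $t_{n,j}\in[0,1]$ are otherwise arbitrary and may change at every step.

### 2.1 Spherical mixtures

The lower bounds use a special class of targets. Let $M$ be centered and take finitely many values, all of norm $R$. For $\kappa>0$, the corresponding *spherical mixture* is the law of $\kappa M+\epsilon'$, with $\epsilon'$ an independent standard Gaussian. Writing $\Lambda(x)=\log\mathbb Ee^{M\cdot x}$, its density is
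$$p_{\rm data}(x)=p_{\rm init}(x)\exp\big(\Lambda(\kappa x)-\kappa^2R^2/2\big).$$
Since $0\preceq\nabla^2\Lambda\preceq R^2I$, it is strongly log-concave when $\kappa R<1$. It tends to $\mathcal N(0,I)$ as $\kappa\to0$.

Because all centers have the same norm, (1) becomes
$$u_t(x)=A_tx+B_tF(q_tx),\qquad F=\nabla\Lambda-\mathrm{id},\tag{3}$$
where, with $\varrho^2=\alpha^2+\beta^2$,
$$q=\frac{\kappa\alpha}{\varrho^2},\qquad B=\frac{\kappa\beta(\dot\alpha\beta-\alpha\dot\beta)}{\varrho^2},\qquad A=\frac{\dot\varrho}{\varrho}+Bq.$$
These scalars are bounded for regular designs, and $q,B\ge0$ for monotone ones.

### 2.2 From sampling error to Taylor coefficients

When $\Phi$ is an orientation-preserving diffeomorphism, the log density error $H=\log(p_S/p_{\rm data})\circ\Phi$ is exactly
$$H(x)=\tfrac12\big(|\Phi(x)|^2-|x|^2+\kappa^2R^2\big)-\Lambda(\kappa\Phi(x))-\log\det D\Phi(x).\tag{4}$$
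All Taylor coefficients below are taken at the origin. Let $\|\Phi\|_{\rm nl}$ be the largest absolute Taylor coefficient of $\Phi$ of degree between two and five.

**Proposition 1.** *Fix a spherical mixture, $s$, $L$, and an integer $k\ge4$. For all sufficiently large $S$ and every $L$-regular design, $\Phi$ is an orientation-preserving diffeomorphism fixing the origin. Put*
$$\eta=\min\{E_S,\mathrm{TV}(p_S,p_{\rm data})\},\qquad\delta=\eta\log^{2d+2k+4}(e/\eta),$$
*with $\delta=0$ if $\eta=0$.*

1. *Every Taylor coefficient of $H$ of degree at most $k$ is $O(\delta)$.*
2. *If the quartic part of $\Lambda$ is nonzero, then $\delta+\|\Phi\|_{\rm nl}\ge c>0$.*

Here and below, constants may depend on the target, $s$, $L$ and $k$, but not on $S$ or the design. Appendix A proves the proposition.

## 3 Universal Corrections of CondOT

We use the uniform grid and set $\alpha_t=\tau(t)$, $\beta_t=1-\tau(t)$. CondOT is the choice $\tau(t)=t$.

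**Theorem 2.** *There are an absolute constant $L$ and, for all sufficiently large $S$, functions $\tau_S^{(3)}$ and $\tau_S^{(5)}$ that give $L$-regular designs and satisfy*
$$\sup_t|\tau_S^{(k)}(t)-t|\le L/S.$$
*They do not depend on the target or the dimension. For every target $\nu*\mathcal N(0,\Sigma)$, midpoint sampling with $\tau_S^{(k)}$ has*
$$E_S=O(S^{-k}),\qquad k=3,5.$$
*The function $\tau_S^{(3)}$ is strictly increasing, so its design is monotone.*

The slopes of $\tau$ at the two evaluation times set the predictor length $a$ and the full step length $b$ independently. The monotone correction repeats, up to scale, the following pattern of 33 steps:
$$(a,b)=\underbrace{(2,3),\dots,(2,3)}_{16},\ (2,12),\ \underbrace{(2,3),\dots,(2,3)}_{16}.\tag{5}$$
The fifth-order pattern is obtained by an existence argument. Its function $\tau$ may leave $[0,1]$ by $O(1/S)$, which the assumptions of Section 2 allow. Appendix B gives both constructions.

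## 4 Exact Order Barriers for Midpoint Sampling

Let $M=(\zeta,\omega,2\omega')\in\mathbb R^{11}$, where $\zeta\in\{\pm1\}^3$ and $\omega,\omega'\in\{\pm1\}^4$ have joint probabilities
$$2^{-11}\Big[1+\frac1{64}(\zeta_1\zeta_2+\zeta_1\zeta_3+\zeta_2\zeta_3)\prod_{l=1}^4(\omega_l+\omega_l')\Big].\tag{6}$$
These weights are positive, $M$ is centered, and $|M|^2=23$.

**Theorem 3.** *Fix $\kappa>0$ and $L$, and take the spherical mixture defined by (6). There are $c>0$ and $S_0$ such that, for every $S\ge S_0$ and every $L$-regular design, midpoint sampling satisfies*
$$E_S\ge\frac{c\,S^{-k}}{\log^{50}S},\qquad k=\begin{cases}5&\text{in general},\\3&\text{if the design is monotone},\\2&\text{if it is monotone and $L$-smooth}.\end{cases}$$
*The same bounds hold in total variation.*

Together, Theorems 2 and 3 determine the optimal orders over Gaussian mixtures.

| Regular designs | Optimal order | Attained by |
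|---|---|---|
| Monotone and smooth | 2 | CondOT |
| Monotone | 3 | $\tau_S^{(3)}$ |
| All | 5 | $\tau_S^{(5)}$ |

In each class, knowledge of the target does not improve the worst-case exponent. For large $S$, the first class contains the fixed-degree polynomial corrections of Levy and Elad. Thus CondOT's superconvergence fails for targets arbitrarily close to a Gaussian. An oscillating correction restores that rate, and a higher order requires a non-monotone schedule.

Appendix C contains the proof. Up to positive weights and a negligible remainder, two linear functionals of $H$ equal $\sum_na_n^3b_n$ and $\sum_na_n^4b_n^2$, where $a_n,b_n$ are effective step lengths. The first has no cancellation for monotone designs, and the second has none for any design. A third functional prevents the predictors from being too short.

## 5 A Barrier for Every Explicit Runge–Kutta Sampler

Adding stages increases the attainable order, but no fixed number of stages makes it infinite.

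**Theorem 4.** *For every $s$, there are a finite exponent $k_s$ and a centered, finitely supported law on a sphere with the following property. For every $\kappa>0$ and $L$, every $s$-stage sampler (2) with an $L$-regular design satisfies*
$$E_S\ge c\,S^{-k_s}\qquad(S\ge S_0)$$
*on the corresponding spherical mixture. The constants $c>0$ and $S_0$ depend only on $s,\kappa,L$. The same bound holds in total variation.*

No sign or order condition is imposed on the coefficients. The theorem covers Heun, classical RK4, and learned Runge–Kutta solvers with a different tableau at each step. Each needs $\Omega(\varepsilon^{-1/k_s})$ steps to reach accuracy $\varepsilon$ as its grid is refined. Appendix D proves the theorem by extracting a sequence of sums of squares from $H$.

## 6 Related Work and Scope

Our setting and the idea of an $O(1/S)$ correction come from Levy and Elad (2026). They keep $\alpha_t=t$, while our constructions change both schedules and our lower bounds cover both choices. Hurault et al. (2026) also use Gaussian error expansions to design schedules. Shaul et al. (2024) prove that a fixed scale-time transformation preserves the order of the base solver. Theorems 2 and 3 treat transformations that change with the budget. Khan (2026) examines non-monotone schedules empirically, and Obzherin and Khrulkov (2026) improve the order in distribution by modifying the velocity field.

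Jiao et al. (2026) prove order lower bounds for DDIM and a second-order multistep solver by following trajectories of a Gaussian target. Gaussian targets cannot give Theorem 3, since calibration samples them exactly. Xun and Price (2026) bound the number of score queries in terms of dimension, whereas our dimension is fixed. Polylogarithmic dependence on accuracy is attained by Gatmiry et al. (2026), Chen et al. (2026), and Becker et al. (2026). The last work combines an optimized schedule with high-order collocation for strongly log-concave targets. Theorem 4 shows that a fixed explicit Runge–Kutta solver cannot replace the collocation method under any regular design.

Sign obstructions are classical in numerical analysis, for splitting methods (Sheng, 1989; Suzuki, 1991) and for Runge–Kutta methods with positive weights (Kraaijevanger, 1991). Ketcheson and Ranocha (2021) observe that composing two second-order two-stage methods with equal steps cannot raise the order. These results concern the accuracy of the map for arbitrary differential equations. Our lower bounds concern the output law for one target. The proofs use the Butcher group (Butcher, 2016), the triple jump (Yoshida, 1990), a standard commutator argument for semigroups in nilpotent groups (see Lawson, 1987), and the independence of polynomial powers (Newman and Slater, 1979).

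## 7 Conclusion

Schedule design raises the order of midpoint sampling from two to three with monotone schedules, and to five without monotonicity. These orders are attained without knowing the target and are optimal for a single Gaussian mixture. Every explicit Runge–Kutta sampler has a barrier of the same kind.

The results assume the exact field and uniformly Lipschitz schedules. They are asymptotic, and we make no claim about small budgets. We have not closed the logarithmic gap, found a short fifth-order pattern, or determined the best exponent $k_s$.

## Appendix A: Problem Setup and Exact Density Error

This appendix proves Proposition 1.

**Step 1: Bound the maps uniformly.** The fields (3) are globally Lipschitz with a common constant. Each update therefore differs from the identity by a map with Lipschitz constant $O(1/S)$. For large $S$, it follows that $\Phi$ is an orientation-preserving diffeomorphism and that $D\Phi$ and its inverse are uniformly bounded.

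Since $M$ is centered, $u_t(0)=0$. The fields extend holomorphically to a fixed complex ball, on which $|u_t(x)|\le C|x|$. Each step increases the norm by a factor of at most $1+C/S$. Hence $\Phi$ and all intermediate and stage maps are holomorphic and uniformly bounded on a fixed smaller ball. By Cauchy's estimates, their Taylor coefficients of any fixed degree are bounded. We use this fact throughout the appendices.

The inverse function theorem, with these uniform bounds, gives the same properties for $\Phi^{-1}$. Consequently,
$$\Delta=p_S-p_{\rm data}=(p_{\rm init}\circ\Phi^{-1})\det D\Phi^{-1}-p_{\rm data}$$
is holomorphic and uniformly bounded on a fixed complex ball.

**Step 2: Bound the coefficients of $\Delta$.** On a fixed small cube $Q$ centered at zero, the Taylor polynomial $P_N$ of degree $N$ satisfies $|\Delta-P_N|\le C2^{-N}$. Write $\|\cdot\|$ for the supremum norm on $Q$, and let $\vartheta$ be the distance to the complement of $Q$.

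Markov's inequality gives $\|\nabla P_N\|\le CN^2\|P_N\|$. Thus $|P_N|\ge\|P_N\|/2$ on a subcube of side $cN^{-2}$. Also, the function $\vartheta P_N$ has supremum and Lipschitz constant at most $CN^2\|P_N\|$. Using it as a test function for either $W_2$ or total variation gives
$$cN^{-2d-2}\|P_N\|^2\le\int\vartheta P_N^2\le C(N^2\eta+2^{-N})\|P_N\|.$$
Apply Markov's inequality up to $k$ more times and take $N=k+\lceil\log_2(1/\eta)\rceil$. The coefficients of $\Delta$ of degree at most $k$ are then $O(\delta)$. The case $\eta=0$ is immediate.

**Step 3: Pass to $H$.** We have $H=\log(1+\Delta/p_{\rm data})\circ\Phi$, and $p_S(0)/p_{\rm data}(0)$ is bounded above and below. This proves the first claim. By (4), the quartic part of $H$ is
$$-\Lambda_4(\kappa D\Phi(0)x)+O(\|\Phi\|_{\rm nl}),$$
where $\Lambda_4$ is the quartic part of $\Lambda$. Since $D\Phi(0)^{-1}$ is bounded, the first polynomial has norm bounded below. This proves the second claim. ∎

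## Appendix B: Universal Corrections of CondOT

This appendix proves Theorem 2. For an autonomous field $f$, define
$$\Theta_{a,b}(x)=x+bf(x+af(x)).$$
A *pattern* is a finite composition of these maps with $\sum b_n>0$. It has order $k$ if, after scaling all coefficients by $h$, it agrees with the exact flow over time $h\sum b_n$ up to $O(h^{k+1})$ for every smooth $f$.

### B.1 From a pattern to a schedule

Let $v(\tau,x)$ be the CondOT field (1). It is smooth for all real $\tau$, because $(1-\tau)^2I+\tau^2\Sigma\succ0$. The posterior of $M$ is proportional to
$$\exp\big(\tau M^\top C_\tau^{-1}x-\tfrac12\tau^2M^\top C_\tau^{-1}M\big)\,\nu(dM).$$
As $M$ is bounded, $D_xv$ is bounded and all derivatives of $v$ grow at most polynomially in $x$, uniformly for $\tau\in[-1,2]$.

Suppose $\sum_{n<S}b_n=1$. Put $T_n=\sum_{j<n}b_j$ and prescribe
$$\tau\big(\tfrac nS\big)=T_n,\quad\dot\tau\big(\tfrac nS\big)=2Sa_n,\quad\tau\big(\tfrac{n+1/2}S\big)=T_n+a_n,\quad\dot\tau\big(\tfrac{n+1/2}S\big)=Sb_n,$$
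together with $\tau(1)=\dot\tau(1)=1$. Since $u_t(x)=\dot\tau(t)v(\tau(t),x)$, the midpoint update is exactly $\Theta_{a_n,b_n}$ for the autonomous field $f(\tau,x)=(1,v(\tau,x))$.

Repeat a pattern of order $k$ as often as $S$ permits. Fill the boundedly many remaining steps with $(1,2)$ if $k\le3$, and with $(0,0)$ if $k=5$. Rescale so that $\sum b_n=1$. Then $a_n,b_n=O(1/S)$ and $T_n=n/S+O(1/S)$. Cubic Hermite interpolation gives $\dot\tau=O(1)$ and $\tau(t)-t=O(1/S)$.

If $0<a_n<b_n$ throughout, all prescribed slopes and difference quotients lie in a fixed compact subset of $(0,\infty)$. In that case, take $\dot\tau$ positive and constant on each half step, apart from short linear ramps to its prescribed end values. This gives a strictly increasing $\tau$ with the same bounds.

Each repetition has local error $O((1+|x|)^CS^{-k-1})$ and Lipschitz constant $1+O(1/S)$ in $x$. The remaining steps have local error $O((1+|x|)^CS^{-3})$ when $k\le3$, and zero when $k=5$. Summing along the exact trajectory, which has size $O(1+|\epsilon|)$, gives terminal error $O((1+|\epsilon|)^CS^{-k})$. Its $L^2$ norm bounds $E_S$. CondOT itself corresponds to the second-order pattern $(1,2)$.

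### B.2 A monotone pattern of order three

For a linear field, $\Theta_{a,b}$ has stability polynomial $1+bz+abz^2$, whose logarithm is
$$bz+\big(ab-\tfrac{b^2}2\big)z^2+\big(\tfrac{b^3}3-ab^2\big)z^3+\big(ab^3-\tfrac{a^2b^2}2-\tfrac{b^4}4\big)z^4+O(z^5).\tag{B.1}$$
The Runge–Kutta conditions for order three say that the coefficients of $z^2$ and $z^3$ sum to zero over the pattern, and that $\sum b_n(T_n+a_n)^2=(\sum b_n)^3/3$. For (5), the first two sums are
$$32\cdot\tfrac32-48=0,\qquad32\cdot(-9)+288=0.$$
The total length is $108$, and
$$3\sum_{j=0}^{15}\big[(2+3j)^2+(62+3j)^2\big]+12\cdot50^2=419904=\frac{108^3}3.$$
Thus (5) has order three. All its steps satisfy $0<a<b$.

### B.3 A pattern of order five

We use the following standard facts (Butcher, 2016, Chapter 3; Hairer et al., 2006, Chapters III and IX). Runge–Kutta expansions truncated after order four form a simply connected nilpotent Lie group $\mathcal G$ under composition. Its Lie algebra $\mathfrak g$ has as a basis the eight elementary differentials of degree at most four, with the commutator of vector fields as bracket. Scaling the step by $t$ is an automorphism that multiplies degree $j$ by $t^j$.

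Let $\mathcal S\subset\mathcal G$ be the semigroup generated by all $\Theta_{a,b}$. It is invariant under scaling. We show that $\mathcal S=\mathcal G$.

**Step 1: Find five additive quantities.** The first four coefficients of the logarithm of the stability function add under composition. For a tableau with nodes $c_i=\sum_ja_{ij}$, also define
$$\Omega=\tfrac12\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)(c_i-c_j)^2.$$
Expanding the square shows that $\Omega$ depends only on elementary weights of order at most four. In a composition, the first factor vanishes for stages in different steps, and node differences within a step are unchanged. Hence $\Omega$ is additive. For $\Theta_{a,b}$ it equals $a^3b$. These five quantities define a homomorphism $\Pi:\mathcal G\to\mathbb R^5$.

**Step 2: Show that $\Pi(\mathcal S)=\mathbb R^5$.** Every real polynomial of degree at most four with constant term one is a product of two real factors $1+bz+b'z^2$. Each factor is a limit of polynomials $1+bz+abz^2$. The projection of $\Pi(\mathcal S)$ onto the first four coordinates is therefore dense. Taking $(a,b)=(N,t/N^3)$ and $N\to\infty$ shows that the closure of $\Pi(\mathcal S)$ contains the fifth axis. Since this closure is a semigroup, $\Pi(\mathcal S)$ is dense.

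The four coefficients in (B.1) and $a^3b$ are linearly independent polynomials that vanish at zero. The tangent vectors of the surface $\Pi(\Theta_{a,b})$ thus span $\mathbb R^5$, so sums of five of its points contain an open set $O$. For every $x$, the open set $x-O$ meets $\Pi(\mathcal S)$. Hence $x\in\Pi(\mathcal S)$.

The three brackets
$$f''(f,f),\qquad f'''(f,f,f)+2f''(f'f,f)-f'f''(f,f),\qquad f''(f'f,f)+f'f''(f,f)$$
of $f$ with $f'f$, $f''(f,f)$ and $f'f'f$ are independent. The kernel of $\Pi$ has dimension three, so it equals $\exp[\mathfrak g,\mathfrak g]$.

**Step 3: Recover the commutators.** Let $I_j$ be the part of $[\mathfrak g,\mathfrak g]$ of degree at least $j$. Step 2 shows that $\mathcal S$ maps onto $\mathcal G/\exp I_2$. Suppose it maps onto $\mathcal G/\exp I_j$, and work modulo $\exp I_{j+1}$, where $Z=I_j/I_{j+1}$ is central.

The set $K=\{z\in Z:\exp z\in\mathcal S\}$ is closed under addition and positive scaling, so it is a convex cone. Let $X,Y$ be homogeneous elements whose degrees sum to $j$. By hypothesis, $\mathcal S$ contains $e^X,e^Y,e^{-X},e^{-Y}$ up to factors in $\exp Z$. The product of their $n$th powers is
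$$\exp\big(n^2[X,Y]+nz\big)$$
for a fixed $z\in Z$. Thus $[X,Y]$ lies in the closure of $K$, and so does $[Y,X]$. These brackets span $Z$, so $K$ is dense and convex. It follows that $K=Z$, and $\mathcal S$ maps onto $\mathcal G/\exp I_{j+1}$. Since $I_5=0$, induction gives $\mathcal S=\mathcal G$.

**Step 4: Raise the order.** In particular, some pattern has order four. Compose three copies with scales $\gamma_1,\gamma_2,\gamma_1$, where
$$\gamma_1=(2-2^{1/5})^{-1},\qquad\gamma_2=-2^{1/5}\gamma_1.$$
The scales sum to one and their fifth powers sum to zero, so the leading local errors cancel. This pattern has order five. ∎

## Appendix C: Exact Order Barriers for Midpoint Sampling

This appendix proves Theorem 3. Apply Proposition 1 with $d=11$ and Taylor degree $12$, so that $\delta=\eta\log^{50}(e/\eta)$. It suffices to prove $\delta\ge cS^{-k}$ in each of the three cases. We may assume $\delta\le S^{-2}$.

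**Step 1: Restrict to an invariant subspace.** Use coordinates $(x,y,y')\in\mathbb R^3\times\mathbb R^4\times\mathbb R^4$. For (6),
$$\Lambda=\sum_j\log\cosh x_j+\sum_l\log(\cosh y_l\cosh2y_l')+\log\Big[1+\psi\sum_{i<j}\tanh x_i\tanh x_j\Big],$$
where
$$\psi(y,y')=\frac1{64}\prod_{l=1}^4(\tanh y_l+\tanh2y_l').$$
The subspace $V=\{x=0\}$ is invariant. On $V$, the eight remaining coordinates evolve independently, with components $\tanh y_l-y_l$ and $2\tanh2y_l'-y_l'$ of $F$. These have slopes $0$ and $3$ at the origin. The matrix $DF$ is block diagonal on $V$. Its $x$-block is $\psi(\mathbf 1\mathbf 1^\top-I)$, with fixed eigenvectors and eigenvalues $2\psi,-\psi,-\psi$.

**Step 2: Compute the determinant.** Consider step $n$ and write $h=h_n$. Subscripts $0$ and $1$ refer to its two evaluations. Put $\lambda_i=B_iq_i$ and
$$\pi=1+\tfrac h2A_0,\quad G=1+hA_1\pi,\quad a=\frac{h\lambda_0}{2\pi},\quad b=\frac{h\lambda_1\pi}G,\quad\rho=1-\frac1G.$$
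All of $a,b,\rho,\pi-1$ are $O(1/S)$. Let $\psi_i$ be the value of $\psi$ at the argument of $F$ in evaluation $i$. For $e\in\{2,-1,-1\}$, set $\phi_i=e\psi_i$. The step multiplies the corresponding eigenvector by
$$1+h(A_1+\lambda_1\phi_1)\big(\pi+\tfrac h2\lambda_0\phi_0\big)=G\,P_{n,e},$$
where
$$P_{n,e}=(1+\rho a\phi_0)(1+b\phi_1)+(1-\rho)ab\,\phi_0\phi_1.$$
Equation (4) now gives
$$H|_V=(\text{a sum of functions of one coordinate})-\sum_n\sum_e\log P_{n,e}.\tag{C.1}$$

**Step 3: Extract two families of identities.** To first order in the initial coordinates, the state at evaluation $i$ is $(0,K_iy,K_i\chi_iy')$. The numbers $K_i,\chi_i$ are bounded above and below by positive constants. The predictor multiplies $y$ by $\pi$ and $y'$ by $\pi+3h\lambda_0/2$. Therefore
$$\chi_1-\chi_0=3a\chi_0.\tag{C.2}$$
The function $\psi_i$ is odd in each pair $(y_l,y_l')$. Its part of degree one in every pair is $w_if(\chi_i)/64$, where
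$$w_i=(q_iK_i)^4\ge0,\qquad f(\chi)=\prod_{l=1}^4(y_l+2\chi y_l').$$
Write $\hat a=aw_0$, $\hat b=bw_1$ and $f_i=f(\chi_i)$.

Since $\sum e=0$, the terms of (C.1) linear in $\psi$ cancel. Its part of degree two in every pair comes only from terms quadratic in $\psi$. Its part of degree three in every pair comes only from cubic terms, because the quadratic terms are even in each pair. As $\sum e^2=\sum e^3=6$, Proposition 1 gives
$$\sum_n\Big[(1-\rho)\hat a\hat bf_0f_1-\tfrac12\rho^2\hat a^2f_0^2-\tfrac12\hat b^2f_1^2\Big]=O(\delta),\tag{C.3}$$
$$\sum_n\Big[\tfrac13\rho^3\hat a^3f_0^3+\tfrac13\hat b^3f_1^3-(1-\rho)\hat a\hat bf_0f_1(\rho\hat af_0+\hat bf_1)\Big]=O(\delta),\tag{C.4}$$
uniformly for bounded $y,y'$.

The available $f$ contain an open set of quartics, near any one with four distinct real roots. Tensor powers of vectors in an open set span the symmetric tensors. We may therefore replace $f(u)f(v)$ in (C.3), and $f(u)f(v)f(w)$ in (C.4), by any fixed symmetric polynomial of degree at most four in each variable.

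**Step 4: Choose the polynomials.** In (C.3), choose $1$ and $(u-v)^2$. By (C.2),
$$\sum_n\big[2(1-\rho)\hat a\hat b-\rho^2\hat a^2-\hat b^2\big]=O(\delta),\tag{C.5}$$
$$\sum_n(1-\rho)\chi_0^2\,a^2\hat a\hat b=O(\delta).\tag{C.6}$$
In (C.4), choose $1$ and $(2u-v-w)(2v-u-w)(2w-u-v)$. The latter vanishes on the diagonal. It equals $2(\chi_1-\chi_0)^3$ at $(\chi_0,\chi_0,\chi_1)$, and the negative of this at $(\chi_0,\chi_1,\chi_1)$. Hence
$$\sum_n\big[\tfrac13\hat b^3-\hat a\hat b^2\big]=O(\delta+S^{-3}),\tag{C.7}$$
$$\sum_n(1-\rho)\chi_0^3\,w_0a^4\,\hat b(\hat b-\rho\hat a)=O(\delta).\tag{C.8}$$

**Step 5: Show that the steps cannot be too short.** On the complex ball of Appendix A, each update has the form
$$Y^+=GY+O\big((h^2+h|\lambda_1|)|Y|\big).$$
Cauchy's estimates give $\|\Phi\|_{\rm nl}\le C(S^{-1}+\sum h|\lambda_1|)$. The quartic part of $\Lambda$ is nonzero, so Proposition 1 implies $\sum h|B_1q_1|\ge c$.

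Now $|\hat b|$ is comparable to $h|B_1||q_1|^5$, and $\sum h|B_1|\le C$. Hölder's inequality gives
$$c\le\sum_n|\hat b|\le C.\tag{C.9}$$
Thus $\sum\hat b^2\ge c/S$, and (C.5) yields
$$\sum_n|\hat a\hat b|\ge c/S.\tag{C.10}$$

**Step 6: Conclude in the three cases.** For a monotone design, $\hat a,\hat b\ge0$. Since $\hat a^2\le Ca^2$, equation (C.6) gives $\sum\hat a^3\hat b\le C\delta$. Therefore
$$\frac cS\le\sum\hat a\hat b\le\Big(\sum\hat a^3\hat b\Big)^{1/3}\Big(\sum\hat b\Big)^{2/3}\le C\delta^{1/3},$$
and $\delta\ge cS^{-3}$.

For a general design, use $\hat b(\hat b-\rho\hat a)\ge\frac12\hat b^2-\frac12\rho^2\hat a^2$ in (C.8). Since $\hat a^4\le Cw_0a^4$ and $a^4\rho^2\hat a^2=O(S^{-8})$, we obtain
$$\sum\hat a^4\hat b^2\le C(\delta+S^{-7}).$$
Therefore
$$\frac cS\le\sum|\hat a\hat b|\le\Big(\sum\hat a^4\hat b^2\Big)^{1/4}\Big(\sum|\hat b|\Big)^{1/2}S^{1/4}\le C\big(S\delta+S^{-6}\big)^{1/4},$$
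and $\delta\ge cS^{-5}$ for large $S$.

For a monotone $L$-smooth design, $B$ and $q$ are uniformly Lipschitz, so $\hat a=\hat b/2+O(S^{-2})$. Equation (C.7) becomes $\sum\hat b^3=O(\delta+S^{-3})$. Since $\hat b\ge0$, (C.9) gives $\sum\hat b^3\ge cS^{-2}$. Hence $\delta\ge cS^{-2}$. ∎

## Appendix D: A Barrier for Every Explicit Runge–Kutta Sampler

This appendix proves Theorem 4. We construct a target whose density error records closed walks among the stages of each step. We then show that a very small error forces every step to be almost linear, which contradicts Proposition 1.

Throughout, $m=(s+1)^2$ and $D=(3m)^s$. The next lemma is a version of a result of Newman and Slater (1979).

**Lemma D.1.** *The $m$th powers of at most $s+1$ nonzero, pairwise nonproportional polynomials in one variable are linearly independent.*

*Proof.* Take a minimal relation among $P_1^m,\dots,P_j^m$. Then $j\ge3$. Divide by the common factor, and let $n\ge1$ be the largest remaining degree. The Wronskians of any $j-1$ of these powers are nonzero multiples of one nonzero polynomial $W$. At each complex point, some $P_i$ does not vanish. Omitting that polynomial and comparing multiplicities shows that $(P_1\cdots P_j)^{m-j+2}$ divides $W$. Omitting one of largest degree gives $\deg W\le m(\sum_i\deg P_i-n)$. Thus
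$$mn\le(j-2)\sum_i\deg P_i\le j(j-2)n,$$
which is impossible for $j\le s+1$. ∎

### D.1 The target

Let $g(y)=\varepsilon((1+y^3)^m-1)$. For small $\varepsilon>0$, there is a finitely supported law $\nu_0$ on $\mathbb R$ whose log-Laplace transform satisfies
$$\Lambda_0'(y)=y+g(y)+O(y^{D+1}).\tag{D.1}$$
Indeed, (D.1) prescribes the moments through order $D+1$, and these tend to the Gaussian moments as $\varepsilon\to0$. Gauss–Hermite quadrature with $D+2$ nodes matches the Gaussian moments with positive weights. The invertible Vandermonde system for the prescribed moments therefore has a positive solution.

For each even $\ell$ with $4\le\ell\le2s^2+2$, we form one block of coordinates. Start with independent uniform signs $\zeta_e$ and independent variables $M_{e,j}\sim\nu_0$, for $e\in\mathbb Z_\ell$ and $0\le j\le2\ell$. Add the coordinates
$$\tilde M_{e,j}=\pm\big(R_0^2-M_{e,j}^2\big)^{1/2},$$
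with independent uniform signs and $R_0$ sufficiently large. Reweight this law by
$$1+\varepsilon'\sum_{e\in\mathbb Z_\ell}\zeta_e\zeta_{e+1}M_{e,0}\prod_{j=1}^{2\ell}(1+M_{e,j}),$$
which has mean one and is positive for small $\varepsilon'>0$.

Let $M$ consist of all these blocks, drawn independently. It is centered and has constant norm. The quartic part of $\Lambda$ is nonzero, since $\Lambda=\log\cosh$ along each $\zeta$-axis. The sampler acts separately on the blocks, and $H$ is a sum over them. We apply Proposition 1 with a fixed Taylor degree large enough for all coefficients used below.

### D.2 Identities recorded by the density

**Step 1: Remove the linear part of each step.** Substitute (3) into (2) and successively eliminate the terms $A_{t_{n,j}}Y_j$. Each stage, and the output, is then $(1+O(1/S))Y$ plus a linear combination of earlier values of $F$. Divide the state by the product of the preceding output multipliers and call the result $\xi$. This product is bounded above and below. With $Z_i=q_{t_{n,i}}Y_i$, the step becomes
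$$Z_i=r_i\Big(\xi+\sum_{j<i}\bar a_{ij}F(Z_j)\Big),\qquad\xi^+=\xi+\sum_j\bar b_jF(Z_j).\tag{D.2}$$
Its coefficients are bounded scalars shared by all blocks. Set $\bar a_{ij}=0$ for $j\ge i$.

**Step 2: Compute the determinant.** Fix a block, with coordinates $(x,y,\tilde y)$ corresponding to $(\zeta,M,\tilde M)$. By the sign symmetries, $V=\{x=0,\tilde y=0\}$ is invariant and $DF$ is block diagonal on it. Each $y_{e,j}$ evolves independently under (D.2), with the scalar function $\Lambda_0'-\mathrm{id}$ in place of $F$. The $y$- and $\tilde y$-blocks of $DF$ are diagonal, and each entry depends on one coordinate.

The $x$-block is a symmetric matrix $\Psi$ supported on the edges of the $\ell$-cycle, with
$$\Psi_{e,e+1}=\varepsilon'\Lambda_0'(y_{e,0})\prod_{j=1}^{2\ell}\big(1+\Lambda_0'(y_{e,j})\big).$$
Up to functions of one coordinate, $H|_V$ is therefore $-\sum_n\log\det W_n$, where $W_n$ is the $x$-Jacobian of (D.2).

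Let $\Psi_i$ be the value of $\Psi$ at $Z_i$, and let $\boldsymbol\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_s)$. Suppressing Kronecker products with the identity,
$$W_n=I+\bar b^\top\boldsymbol\Psi\big(I-\operatorname{diag}(r)\bar a\boldsymbol\Psi\big)^{-1}r.$$
The inverted matrix has determinant one. Sylvester's identity gives $\det W_n=\det(I+N\boldsymbol\Psi)$, where $N_{ij}=r_i(\bar b_j-\bar a_{ij})$. Hence
$$\log\det W_n=\sum_{p\ge1}\frac{(-1)^{p-1}}p\sum_{i_1,\dots,i_p}N_{i_1i_2}\cdots N_{i_pi_1}\operatorname{tr}(\Psi_{i_1}\cdots\Psi_{i_p}).\tag{D.3}$$

**Step 3: Extract the closed walks.** For a scalar initial coordinate $y$, let $\xi_n(y)$ be the state entering step $n$ and $Z_i(y)$ its stage values. Since $g'(0)=0$, we have $\xi_n'(0)=1$. Let $U_i\in\mathbb R^D$ list the Taylor coefficients of $\Lambda_0'(Z_i(y))$ of degrees $1,\dots,D$. Its first entry is $r_i$.

Take the part of (D.3) that is linear in every initial coordinate $y_{e,0}$. Each edge of the cycle must occur exactly once. Thus $p=\ell$, and the trace goes once around the cycle, in either direction. With $\tilde N_{ij}=r_iN_{ij}$, the coefficient of $\prod_ey_{e,0}$ is a fixed nonzero multiple of
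$$\sum_{i_1,\dots,i_\ell}\tilde N_{i_1i_2}\cdots\tilde N_{i_\ell i_1}\Big[\prod_ef_e(i_e)+\prod_ef_e(i_{\ell+1-e})\Big],\qquad f_e(i)=\prod_{j=1}^{2\ell}\big(1+\Lambda_0'(Z_i(y_{e,j}))\big).$$
The Taylor coefficients of $f_e(i)$ include every monomial in $U_i$ of degree at most $2\ell$, and different $e$ use different variables. For a polynomial $P$, define
$$T_P=\sum_{i_1,\dots,i_\ell}\tilde N_{i_1i_2}\cdots\tilde N_{i_\ell i_1}P(U_{i_1},\dots,U_{i_\ell}).$$
This is a polynomial in the vector $\theta_n$ formed by $r,\bar a,\bar b$ and the coefficients of $\xi_n(y)$ of degrees $2,\dots,D$. The vectors $\theta_n$ are uniformly bounded. Proposition 1 gives
$$\sum_nT_P(\theta_n)=O(\delta)\tag{D.4}$$
whenever $P$ has degree at most $2\ell$ in each argument and is invariant under reversing their order.

For $1\le k\le s$, let $Q_k$ be the sum of $T_{P_\sigma}$ over all block lengths $\ell$ and all surjections $\sigma:\mathbb Z_\ell\to\{1,\dots,k\}$ with $\sigma(e+\ell/2)=\sigma(e)$, where
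$$P_\sigma(v_1,\dots,v_\ell)=\prod_{e<e':\ \sigma(e)\ne\sigma(e')}|v_e-v_{e'}|^2.$$
For each $\ell$, the sum of the $P_\sigma$ satisfies the conditions of (D.4). Therefore
$$\sum_nQ_k(\theta_n)=O(\delta),\qquad k=1,\dots,s.\tag{D.5}$$

### D.3 A sequence of sums of squares

**Lemma D.2.** *The following hold for every real parameter vector $\theta$.*

1. *If $Q_j(\theta)=0$ for all $j>k$, then $Q_k(\theta)\ge0$.*
2. *If all $Q_j(\theta)$ vanish, then (D.2) is the identity map for every $F$ with $F(0)=0$, in every dimension.*

*Proof.* **Step 1: Merge identical stages.** Stages with $r_i=0$ contribute neither to (D.2) nor to $T_P$, so discard them. Partition the others into classes according to the value of $U_i$. Define polynomials
$$z_i(\xi)=r_i\Big(\xi+\sum_{j<i}\bar a_{ij}g(z_j(\xi))\Big).$$
They have degree at most $D$ and, by (D.1), agree with the scalar stage maps through degree $D$. The series $\Lambda_0'$ and $\xi_n$ are invertible under composition. Hence $U_i=U_{i'}$ if and only if $z_i=z_{i'}$. Write $r_K,z_K,U_K$ for the common values on a class $K$.

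The polynomials $1$ and $1+z_K^3$ are distinct and have constant term one, so they are pairwise nonproportional. By Lemma D.1, the $g(z_K)$ are linearly independent. Comparing the formulas for two stages in $K$ now shows that
$$\bar a_{KK'}=\sum_{j\in K'}\bar a_{ij}$$
does not depend on $i\in K$. Order the classes by their first stages. Choosing $i$ first in $K$ shows that $\bar a_{KK'}=0$ unless $K'$ precedes $K$. Put
$$\bar b_K=\sum_{j\in K}\bar b_j,\qquad\bar N_{KK'}=r_K^2(\bar b_{K'}-\bar a_{KK'}).$$

**Step 2: Reduce the traces to classes.** Let $E_K$ be the coordinate projection onto $K$. The space of vectors that are constant on classes is invariant under every $E_K$ and under $\operatorname{diag}(r_i^2)\bar a$. It also contains the range of the rank-one matrix $(r_i^2\bar b_j)$. On this space, $\tilde N$ acts as $\bar N$.

On the quotient space, $\tilde N$ acts as $-\operatorname{diag}(r_i^2)\bar a$, which is strictly lower triangular. The product $E_{K_1}\tilde N\cdots E_{K_\ell}\tilde N$ is thus nilpotent on the quotient, and its trace equals its trace on the subspace. Consequently,
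$$T_P=\sum_{K_1,\dots,K_\ell}\bar N_{K_1K_2}\cdots\bar N_{K_\ell K_1}P(U_{K_1},\dots,U_{K_\ell}).\tag{D.6}$$

**Step 3: Descend on the number of visited classes.** Draw an edge $K\to K'$ when $\bar N_{KK'}\ne0$. Let $(*_k)$ be the statement that every closed walk of positive length visits at most $k$ classes. Clearly $(*_s)$ holds.

Assume $(*_k)$, and consider a nonzero term of (D.6) for a polynomial $P_\sigma$ occurring in $Q_k$. Positions with different values of $\sigma$ lie in different classes. There are $k$ values and at most $k$ visited classes, so positions with equal values lie in the same class. Since $\sigma$ has period $\ell/2$, the walk is a closed walk traversed twice. Its weight is a square, and $P_\sigma\ge0$. Thus every term is nonnegative, and $Q_k\ge0$.

Suppose that some closed walk visits exactly $k$ classes. Concatenating shortest paths among them gives such a walk of length between $2$ and $s^2+1$; for $k=1$, traverse the loop twice. Doubling this walk gives a strictly positive term of $Q_k$. Hence $(*_k)$ and $Q_k=0$ imply $(*_{k-1})$. Downward induction proves the first claim.

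**Step 4: Identify the common zeros.** If all $Q_j$ vanish, there are no closed walks. In particular, $\bar N_{KK}=r_K^2\bar b_K=0$, so every $\bar b_K$ is zero. For any $F$ with $F(0)=0$, solve the triangular system
$$Z_K=r_K\Big(\xi+\sum_{K'}\bar a_{KK'}F(Z_{K'})\Big).$$
Setting $Z_i=Z_K$ for $i\in K$ gives the unique stage values in (D.2). Therefore $\xi^+=\xi+\sum_K\bar b_KF(Z_K)=\xi$. ∎

### D.4 From exact vanishing to a polynomial bound

We use Łojasiewicz's theorem in the following form (Bochnak et al., 1998, Section 2.6). Let $f_1,f_2$ be continuous semialgebraic functions on a Euclidean space, with $f_2=0$ wherever $f_1=0$. Then some positive integer power of $f_2$ equals $f_1$ times a continuous function. In particular, $|f_2|\le C|f_1|^\gamma$ on each bounded set, with an exponent $\gamma\in(0,1]$ that does not depend on the set.

Let $\mathcal R(\theta)$ be the sum of the absolute Taylor coefficients of $\xi^+-\xi$ through degree five, for the full target field $F$. These coefficients are polynomials in $\theta$. By Lemma D.2, there is $\gamma\in(0,1]$, depending only on $s$, such that on bounded sets
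$$Q_k\ge-C\Big(\sum_{j>k}|Q_j|\Big)^\gamma,\qquad\mathcal R\le C\Big(\sum_j|Q_j|\Big)^\gamma.\tag{D.7}$$

Set $\mu_k=\max_n\sum_{j\ge k}|Q_j(\theta_n)|$ and $\mu_{s+1}=0$. Every term in (D.5) is at least $-C\mu_{k+1}^\gamma$, and the terms sum to $O(\delta)$. Hence
$$\mu_k\le C\big(\delta+S\mu_{k+1}^\gamma\big).$$
Iterating gives $\mu_1\le CS^s\delta^{\gamma^s}$. The intermediate maps have bounded Taylor coefficients, so summing the increments $\xi^+-\xi$ over all steps gives
$$\|\Phi\|_{\rm nl}\le C\sum_n\mathcal R(\theta_n)\le CS^{s+1}\delta^{\gamma^{s+1}}.$$
The second part of Proposition 1 now forces
$$\delta\ge cS^{-(s+1)/\gamma^{s+1}}.$$
Finally, $\delta\le C\sqrt\eta$. Theorem 4 follows with $k_s=2(s+1)/\gamma^{s+1}$. ∎
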